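# Fractional Cover Inequalities and an O(K + log k) Approximation for Monotone Robust (0, 1) Programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study minimum-cost (0, 1) programs with any number of robust packing and covering rows, where the cost is that of the items rejected (for packing) or selected (for covering). The nonnegative weights of each row range over a polytope described by bounds and $K$ further inequalities, and each item occurs in at most $k$ rows. We introduce fractional cover inequalities and use them to obtain a deterministic $O(1+K+\log k)$-approximation algorithm. It violates no constraint and runs in polynomial time even when $K$ is part of the input. The worst-case gap left by all single-row inequalities is $\Theta(\min\{k,\,1+K+\log k\})$. For every $\varepsilon>0$ and all large $K$, the ratio $K^{1-\varepsilon}$ is NP-hard to achieve, even when $k\le K^2$.

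Keywords: Robust knapsack problem, Cover inequality, Disjunctive representation, Approximation algorithm

## 1. Introduction

A knapsack constraint whose weights range over a polytope has the feasible set

$$S=\{x\in B^n \mid ux\le b+eu \text{ for all } u\in U\},\qquad U=\{u\in R^n\mid l\le u\le h,\ Gu\le g\}, \tag{1}$$

where $B=\{0,1\}$, the items are indexed by $N=\{1,\dots,n\}$, and products of vectors are inner products. The data are rational, $0\le l\le h$, and $U\neq\emptyset$. The matrix $G$ has $K$ rows, called *side constraints*, with entries of any sign. Every rational polytope in $R^n_+$ has this form.

We call (1) a *robust row*. It is a *packing row* when $e=0$. When $e=\mathbf 1$, it is the *covering row* $uy\ge -b$ in the variables $y=\mathbf 1-x$. The model of Bertsimas and Sim [1] has $K=1$, the side constraint being the budget $\Gamma$ on the deviations.

For that model, Park [18] wrote $S$ as a union of ordinary knapsack sets and deduced that cover inequalities can be lifted in polynomial time; see also [10, 11]. Park intended these inequalities for general robust (0, 1) programs, and proposed looking for other strong inequalities in the disjunction. The underlying expectation comes from the nominal case, where inequalities derived from single rows are effective for sparse problems [6]. We determine how far it holds in the worst case for the problem

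$$\text{(RIP)}\qquad Z_{IP}=\min\{c(\mathbf 1-x)\mid x\in S^1\cap\dots\cap S^m\},$$

where each $S^i$ is a robust row with at most $K$ side constraints and $c$ is a nonnegative integer vector.

The sets $S^i$ are down-monotone, so (RIP) is feasible exactly when $x=0$ is feasible, which we assume. Item $j$ *occurs* in a row if $h_j>0$ there, and each item occurs in at most $k\ge1$ rows. Let $Z_{CL}$ be the minimum of the objective over $\bigcap_i conv(S^i)$. This is the best bound that single-row inequalities can give.

Our main result (Proposition 5) is a deterministic polynomial-time algorithm that finds a feasible solution of cost at most $\rho Z_{CL}$, where

$$\rho=\ln k+(K+1)\ln\Big(1+\frac{\ln k}{K+1}\Big)+12(K+1)\ \le\ 2\ln k+12(K+1). \tag{2}$$

Thus the side constraints add to the nominal ratio instead of multiplying it, and they do not enter the exponent of the running time. We also prove the following.

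- The worst-case ratio $Z_{IP}/Z_{CL}$ is $\Theta(\min\{k,1+K+\ln k\})$ (Proposition 6).
- For large $K$, the ratio $K^{1-\varepsilon}$ is NP-hard to achieve, even with $k\le K^2$ (Proposition 7). The term $\ln k$ is also necessary, since set cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-O(\ln\ln k)$ [20].
- Each row can be replaced by a single ordinary knapsack from its disjunction so that $Z_{CL}$ grows by a factor of at most $K+1$, whatever the number of rows (Proposition 2).

For nominal covering programs, the knapsack cover inequalities of Carr et al. [2] give the ratios $O(\log k)$ [12] and $\ln k+\ln\ln k+O(1)$ [4]. These results apply to (RIP) if we write one row for each vertex of $U$, but the logarithm of the number of vertices can be linear in $n$ already for $K=1$. Enumerating dual multipliers, as in [18, 19], gives up to $n^{O(K)}$ knapsacks for one row and $n^{O(Km)}$ combinations for $m$ rows.

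Even one packing row contains the interdiction of a packing LP with $K$ constraints and bounded variables. The approximation results we know for such interdiction problems either take time $n^{O(K)}$ [22] or are bicriteria [5, 7]. The closest result for many robust rows is due to Ibrahimpur and Végh [9], whose knapsack cover inequalities have weights that depend on a partial solution. For network design with $K$ tiers of edge failures, they obtain the ratio $O(K^2\log|V|)$. Corollary 1 improves this to $O(K\log |V|)$.

The new tools are the inequalities and the separation procedure of Section 2. Fixing the nearly integral variables and then either cutting or rounding is the method of [2], and our last step adapts the rounding with alteration of [4].

## 2. Fractional Cover Inequalities and Separation Procedure

In this section we fix one row (1) and put $D=K+1$. We write $\chi(C)$ for the characteristic vector of $C\subseteq N$, $v(C)=\sum_{j\in C}v_j$ for a vector $v$, and $G_j$ for the $j$th column of $G$. For $\theta\in R^K_+$, $a\in\{0,1\}$ and $x\in[0,1]^n$, define

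$$H^a_j(\theta)=\max_{l_j\le u_j\le h_j}(a-e_j-\theta G_j)u_j,\qquad \phi(x,\theta)=\theta g-b+\sum_{j\in N}\big[x_jH^1_j(\theta)+(1-x_j)H^0_j(\theta)\big]. \tag{3}$$

The function $\phi$ is convex in $\theta$. It is affine in $x$, with coefficients $w_j(\theta)=H^1_j(\theta)-H^0_j(\theta)\in[l_j,h_j]$. In particular, it is nondecreasing in $x$, and

$$S_\theta=\{x\in B^n\mid \phi(x,\theta)\le0\}$$

is an ordinary knapsack set. The disjunctive representation of [18, 19] takes the following form.

**Proposition 1:** $S=\bigcup_{\theta\in R_+^K}S_\theta$.

**Proof.** For $x\in B^n$, dualizing the side constraints gives $\max_{u\in U}(x-e)u-b=\min_{\theta\ge0}\phi(x,\theta)$. The minimum is attained by LP duality. ■

The convexity in $\theta$ lets one term stand in for the whole disjunction. For $\alpha\ge1$, let $x[\alpha]$ be the vector with coordinates $\max\{0,\,1-\alpha(1-x_j)\}$. Its cost is at most $\alpha$ times that of $x$. We use Tverberg's theorem [21]: *any list of at least $(K+1)(M-1)+1$ points of $R^K$ can be partitioned into $M$ parts whose convex hulls have a common point.*

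**Proposition 2:** *For every rational $x\in conv(S)$, there is $\theta\ge0$ with $x[K+1]\in conv(S_\theta)$. No factor smaller than $K+1$ works for all rows, even if any ordinary knapsack set contained in $S$ may be used.*

**Proof.** Write $x$ as the average of $x^1,\dots,x^M\in S$, allowing repetitions, and choose $\theta^t$ with $x^t\in S_{\theta^t}$. List each pair $(x^t,\theta^t)$ exactly $D$ times. By Tverberg's theorem, the $DM$ pairs can be partitioned into $M$ parts so that some $\theta$ lies in the convex hull of the multipliers of every part.

For a part $I$, let $x^I$ be the coordinatewise minimum of its vectors $x^t$. Then $\phi(x^I,\theta^t)\le\phi(x^t,\theta^t)\le0$ for every pair in $I$. Convexity gives $\phi(x^I,\theta)\le0$, so $x^I\in S_\theta$. Moreover,

$$\frac1M\sum_I(\mathbf 1-x^I)\le\frac DM\sum_{t=1}^M(\mathbf 1-x^t)=D(\mathbf 1-x).$$

Hence the average of the $x^I$ is at least $x[D]$. Since $conv(S_\theta)$ is down-monotone, it contains $x[D]$.

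For the second statement, partition $N$ into blocks $N_0,\dots,N_K$ of size $M$. Take $e=0$, $b=K$ and

$$U=\{u\mid u_j=1/M\ (j\in N_0),\ \ 0\le u_j\le1\ (j\notin N_0),\ \ u(N_t)\le1\ (t=1,\dots,K)\}. \tag{4}$$

A set of items is feasible exactly when it misses some block. Thus $x=(1-1/D)\mathbf 1\in conv(S)$. The sets with one item from each block are infeasible, and their characteristic vectors average to $\mathbf 1/M$. So $\mathbf 1/M$ violates every knapsack inequality whose (0, 1) solutions lie in $S$. If $\alpha<D$ and $M$ is large, then $x[\alpha]\ge\mathbf 1/M$ violates it as well. ■

Proposition 2 does not give an efficient way to find $\theta$ when $K$ is large. For that we need inequalities that can be separated in polynomial time. We obtain them from covers in which part of an item may be left out, and the two parts may take different weights.

**Definition 1:** *Let $C\subseteq N$, let $z\in[0,\frac12]^n$ vanish outside $C$, and let $l\le u^0,u^1\le h$. Then $(C,z,u^0,u^1)$ is a fractional cover if $x=\chi(C)-z$ satisfies*

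$$u^1x>b+e\,u(x)\quad\text{and}\quad G\,u(x)\le g,\qquad\text{where } u(x)_j=x_ju^1_j+(1-x_j)u^0_j. \tag{5}$$

*Let $\xi_j=\big(u^1_j-e_j(u^1_j-u^0_j),\ G_j(u^1_j-u^0_j)\big)\in R^D$ be the column of $x_j$ in the linear system (5). For $j\in C$, let*

$$\sigma_j=\min\Big\{\sigma\ge0\ \Big|\ \xi_j=\sum_{i\in C}\delta_i\xi_i\ \text{ for some }\delta\text{ with } |\delta_i|\le\sigma z_i\ (i\in C)\Big\}, \tag{6}$$

*with $\sigma_j=\infty$ if this LP is infeasible, and let $s_j=\min\{1,\sigma_j\}$. The fractional cover inequality is*

$$\sum_{j\in C}s_j(1-x_j)\ge1. \tag{7}$$

If $C$ is a minimal infeasible set, $z=0$, and $u^0=u^1\in U$ is a weight vector under which $C$ is infeasible, then every $s_j$ is 1. In this case (7) is the cover inequality $\sum_{j\in C}x_j\le|C|-1$ of [18].

The next lemma shows that the coefficients are small on average. The numbers $z_j\sigma_j$ are $\ell_1$ sensitivities in the sense of [13], and the bound on their sum is known; it follows from [14]. We include a short proof.

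**Lemma 1:** $\sum_{j\in C}s_jz_j\le D$.

**Proof.** Consider only the indices with $z_j>0$, and put $\zeta_j=z_j\xi_j$. Let $r\le D$ be the dimension of the span of these vectors. If $r=0$, all these $\sigma_j$ vanish. Otherwise, take determinants in a fixed basis of the span. Let $W>0$ be the sum of $|\det\zeta_I|$ over all sets $I$ of $r$ indices, and let $W_j$ be the sum over those containing $j$. Then $\sum_jW_j=rW$.

Fix $j$. Whenever $\det\zeta_I\ne0$, Cramer's rule gives

$$|\det\zeta_I|\,\zeta_j=\sum_{i\in I}\pm\,|\det(\zeta_{I\setminus\{i\}},\zeta_j)|\,\zeta_i .$$

Adding these equations, we get $W\zeta_j=\sum_i\mu_i\zeta_i$, where $|\mu_i|\le\sum_{|J|=r-1}|\det(\zeta_J,\zeta_j)|=W_j$. Hence $z_j\sigma_j\le W_j/W$, and summing over $j$ completes the proof. ■

**Proposition 3:** *The inequality (7) is valid for $S$.*

**Proof.** Suppose that $x\in B^n$ violates (7), and let $Y=\{j\in C\mid x_j=0\}$. Then $\sigma(Y)<1$. For any $\eta\in R^D$ and $j\in Y$, (6) gives $|\eta\xi_j|\le\sigma_j\sum_{i\in C}z_i|\eta\xi_i|$. Sum these inequalities over $Y$, use $\sigma(Y)<1$, and move the terms with $i\in Y$ to the left. We obtain

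$$\eta\sum_{j\in Y}(1-z_j)\xi_j\ \le\ \sum_{j\in Y}(1-z_j)|\eta\xi_j|\ \le\sum_{i\in C\setminus Y}z_i|\eta\xi_i|.$$

The last expression is the maximum of $\eta$ over the polytope $\{\sum_{i\in C\setminus Y}\delta_i\xi_i : |\delta_i|\le z_i\}$. Since $\eta$ is arbitrary, there are numbers $|\delta_i|\le z_i$ such that

$$\sum_{j\in Y}(1-z_j)\xi_j=\sum_{i\in C\setminus Y}\delta_i\xi_i. \tag{8}$$

Let $x'_i=1-z_i+\delta_i$ for $i\in C\setminus Y$, and $x'_i=0$ otherwise. Since $z_i\le\frac12$, we have $0\le x'\le x$. By (8), $\sum_jx'_j\xi_j=\sum_{j\in C}(1-z_j)\xi_j$, so $x'$ also satisfies (5). Substituting $u^1_j$ and $u^0_j$ into the maxima in (3), we get for every $\theta\ge0$

$$\phi(x,\theta)\ \ge\ \phi(x',\theta)\ \ge\ \big(u^1x'-b-e\,u(x')\big)+\theta\big(g-G\,u(x')\big)\ >\ 0.$$

Hence $x\notin S$ by Proposition 1. ■

We now search for a suitable fractional cover with one LP. If the search fails, the dual solution selects a term of the disjunction.

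**Separation Procedure for a Robust Row**

The input is a rational point $x^*\in[0,1]^n$ and a rational number $\alpha\ge2D+1$. Let $y=\mathbf 1-x^*$ and $C=\{j\in N\mid y_j<1/\alpha\}$.

*Step 1.* If $\chi(C)\in S$, return $\theta$ with $\chi(C)\in S_\theta$ and stop.

*Step 2.* Let $\Lambda$ be the set of pairs $(z,\lambda)$ such that $z$ vanishes outside $C$ and

$$0\le\lambda\le\frac\alpha2,\qquad 0\le z_j\le\lambda y_j\ \ (j\in C),\qquad \sum_{j\in C}(\lambda y_j-z_j)\le\Big(1-\frac1\alpha\Big)\lambda-D. \tag{9}$$

Writing $\bar x=\chi(C)-z$, solve the following LP in $z,\lambda,v^0,v^1$:

$$\begin{aligned}\max\ \ &v^1(N)-e(v^0+v^1)-b\\ \text{s.t. }\ &G(v^0+v^1)\le g,\qquad (z,\lambda)\in\Lambda,\\ &\bar x_jl_j\le v^1_j\le\bar x_jh_j,\qquad (1-\bar x_j)l_j\le v^0_j\le(1-\bar x_j)h_j\quad(j\in N).\end{aligned} \tag{10}$$

*Step 3.* If the optimal value is positive, put $u^1_j=v^1_j/\bar x_j$ and $u^0_j=v^0_j/(1-\bar x_j)$, reading $0/0$ as $l_j$. Return the inequality (7) for $(C,z,u^0,u^1)$ and stop.

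*Step 4.* Otherwise, let $\theta$ be optimal dual multipliers of $G(v^0+v^1)\le g$, and let $\Delta=\phi(\chi(C),\theta)$. Return $\theta$ and the numbers $p_j=\min\{1,\,Dw_j(\theta)/\Delta\}$ for $j\in C$.

Note that $\Delta>0$ in Step 4, because $\chi(C)\notin S$.

**Proposition 4:** *The procedure runs in polynomial time and has the following properties.*

*(a) An inequality returned in Step 3 is valid for $S$, and its left-hand side at $x^*$ is at most $1-1/\alpha$.*

*(b) A vector $p$ returned in Step 4 vanishes on the items that do not occur in the row, and*

$$\sum_{j\in C}p_j\,\alpha y_j\ \ge\ \alpha-2D-1. \tag{11}$$

*Moreover, $\chi(C\setminus Y)\in S_\theta$ for every $Y\subseteq C$ with $p(Y)\ge D$.*

*(c) If $\alpha\ge3K+5$ and no inequality is returned, then $x^*[\alpha]\in conv(S_\theta)$.*

**Proof.** Since $\alpha\ge2D+1$, the choice $\lambda=\alpha/2$ and $z_j=\lambda y_j$ $(j\in C)$ satisfies (9). Any $u\in U$ extends it to a solution of (10), with $v^1_j=\bar x_ju_j$ and $v^0_j=(1-\bar x_j)u_j$. So (10) is feasible, and it is clearly bounded. In total, the procedure solves at most $n+2$ LPs of polynomial size.

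(a) By (9), $z_j\le\alpha y_j/2\le\frac12$ on $C$. The constraints and the positive value of (10) give (5). So $(C,z,u^0,u^1)$ is a fractional cover, and Proposition 3 applies. By $s_j\le1$, Lemma 1 and (9),

$$\lambda\sum_{j\in C}s_jy_j\le\sum_{j\in C}s_jz_j+\sum_{j\in C}(\lambda y_j-z_j)\le\Big(1-\frac1\alpha\Big)\lambda .$$

The last constraint of (9) forces $\lambda>0$, so we can divide by $\lambda$.

(b) Write $w=w(\theta)$. Since $0\le w_j\le h_j$, we have $p_j=0$ when $h_j=0$. If $p(Y)\ge D$, then $w(Y)\ge\Delta$, so $\phi(\chi(C\setminus Y),\theta)\le0$.

It remains to prove (11). Move the side constraints of (10) into the objective with the multipliers $\theta$. By LP duality, the maximum is still nonpositive. For fixed $(z,\lambda)$, the maximum over $v^0,v^1$ equals $\phi(\chi(C)-z,\theta)=\Delta-wz$. Therefore

$$wz\ge\Delta\quad\text{for all }(z,\lambda)\in\Lambda. \tag{12}$$

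Let $C_1=\{j\in C\mid p_j=1\}$ and $\beta=y(C_1)$. If $\alpha\beta\ge\alpha-2D-1$, then (11) holds. So assume otherwise. Then $\lambda=D/(1-1/\alpha-\beta)$ lies in $(0,\alpha/2)$. Put $z_j=\lambda y_j$ on $C\setminus C_1$ and $z_j=0$ elsewhere. The last constraint of (9) holds with equality, so $(z,\lambda)\in\Lambda$. By (12),

$$\sum_{j\in C\setminus C_1}p_jy_j=\frac{D\,wz}{\lambda\Delta}\ge\frac D\lambda=1-\frac1\alpha-\beta .$$

Adding $\beta$ gives $\sum_{j\in C}p_jy_j\ge1-1/\alpha$, which implies (11).

(c) We have $x^*[\alpha]\le\chi(C)$, which settles the case of Step 1. In Step 4, since $\alpha\ge3D+2$, (11) puts $(\alpha y_j)_{j\in C}$ in the polytope

$$Q(p)=\{v\in[0,1]^C\mid pv\ge D+1\}. \tag{13}$$

A vertex of $Q(p)$ has at most one fractional coordinate. Since $p_j\le1$, rounding it down gives a set $Y$ with $p(Y)\ge D$. Hence $x^*[\alpha]$ is dominated by a convex combination of points $\chi(C\setminus Y)\in S_\theta$. ■

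Part (c) is a polynomial-time version of Proposition 2. Part (b) gives more when $\alpha$ is large: the row requires only $p(Y)\ge D$, while the scaled point supplies almost $\alpha$. This is why $K$ enters (2) additively.

## 3. Rounding Procedure and Lower Bounds

We return to (RIP). Let $L=(\ln k)/D$, choose a multiple $\tau$ of $\frac14$ with $3\le\tau-L-\ln(1+L)\le4$, and put $\alpha=(\tau+2)D+1$. Since $\tau\le4(1+L)$, we have $\ln\tau\le2+\ln(1+L)$, and so $\tau-1-\ln\tau\ge L$. Equivalently,

$$\tau^D\exp(-(\tau-1)D)\le1/k. \tag{14}$$

We say that $x^*$ is *accepted* if the separation procedure, with this $\alpha$, returns no inequality for any row. The set $C$ is the same for all rows.

**Rounding Procedure for (RIP)**

The input is an accepted point $x^*$. Let $I$ be the set of rows that reach Step 4 of the separation procedure, and let $p^i$, $i\in I$, be the vectors returned.

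*Step 1.* For $i\in I$, find a vertex of $Q(p^i)$ minimizing $\sum_{j\in C}c_jv_j$. Round it down to obtain $F_i\subseteq C$ with $p^i(F_i)\ge D$.

*Step 2.* Start from $\hat y=(\alpha y_j)_{j\in C}$. Set its coordinates to 0 or 1, one at a time, without increasing the multilinear function

$$\Phi(v)=\sum_{j\in C}c_jv_j+\sum_{i\in I}c(F_i)\,\tau^D\prod_{j\in C}\Big(1-\Big(1-\frac1\tau\Big)p^i_jv_j\Big).$$

Let $Y\subseteq C$ be the set of coordinates that end at 1.

*Step 3.* Set $x_j=0$ on $N\setminus C$, on $Y$, and on every $F_i$ with $p^i(Y)<D$. Set $x_j=1$ elsewhere.

**Proposition 5:** *A feasible solution of (RIP) of cost at most $\rho Z_{CL}$, with $\rho$ given by (2), can be found deterministically in time polynomial in the input size. Here $K$, $k$ and $m$ are part of the input.*

**Proof.** First, we analyze the rounding procedure. Its output satisfies every row, by Proposition 4(b) and down-monotonicity.

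By (11), $p^i\hat y\ge\tau D$. Hence the restriction of $(2/\tau)\hat y$ to the support of $p^i$ belongs to $Q(p^i)$. Each item lies in at most $k$ of these supports, so

$$\sum_{i\in I}c(F_i)\le\frac{2k}\tau\sum_{j\in C}c_j\hat y_j .$$

At $v=\hat y$, each product in $\Phi$ is at most $\exp(-(1-1/\tau)p^i\hat y)\le\exp(-(\tau-1)D)$. By (14), it follows that $\Phi(\hat y)\le(1+2/\tau)\sum_{j\in C}c_j\hat y_j$.

Convexity gives $1-(1-1/\tau)t\ge\tau^{-t}$ for $t\in[0,1]$. So if $p^i(Y)<D$, the term of row $i$ in $\Phi(\chi(Y))$ is at least $c(F_i)$. All terms are nonnegative. Therefore the items of $C$ that are set to 0 cost at most $\Phi(\chi(Y))\le\Phi(\hat y)$. Every $j\notin C$ has $\alpha y_j\ge1$. Using $\tau\ge3$, we see that the total cost is at most

$$\Big(1+\frac2\tau\Big)\alpha\,c(\mathbf 1-x^*)\ \le\ (\tau+7)D\,c(\mathbf 1-x^*). \tag{15}$$

Now we find a cheap accepted point. If setting exactly the items of zero cost to 0 is feasible, we return that solution. Otherwise, some row requires an item of positive cost to be set to 0, and so $Z_{CL}\ge1$.

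Whenever the separation procedure returns an inequality, round its coefficients $s_j$ up to multiples of $1/(2n)$. It remains valid. It also remains violated, because $y_j<1/\alpha$ on $C$ and so the left-hand side grows by at most $1/(2\alpha)$.

For a rational $T$, let $P_T$ consist of the points $x\in[0,1]^n$ with $c(\mathbf 1-x)\le T$ that satisfy all rounded inequalities that can arise in this way. These inequalities have polynomial encoding length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or proves it empty, in oracle-polynomial time [8]. Run the method, checking the bounds and the cost directly and then calling our procedure for every row. Stop as soon as a point passes all checks. Until then, all answers are correct answers for $P_T$, and every point of $P_T$ is accepted. Thus we either obtain an accepted point of cost at most $T$, or learn that $P_T=\emptyset$, which implies $T<Z_{CL}$.

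The point $x^*=0$ is accepted. Bisection on $T\in[0,c(N)]$ therefore gives an accepted point of cost at most

$$Z_{CL}+\frac1{\tau+7}\le\frac{\tau+8}{\tau+7}Z_{CL}.$$

By (15), the rounded solution costs at most $(\tau+8)DZ_{CL}\le\rho Z_{CL}$. ■

Next we determine the worst-case strength of all single-row inequalities together.

**Proposition 6:** *For $K\ge0$ and $k\ge1$, the supremum of $Z_{IP}/Z_{CL}$ over the instances of (RIP) with $Z_{IP}>0$ is $\Theta(\min\{k,\,1+K+\ln k\})$, with absolute constants. The lower bound holds with packing rows and unit costs.*

**Proof.** Let $x$ attain $Z_{CL}$. Since $x\in conv(S^i)$, row $i$ alone can be satisfied at a cost of at most the sum of $c_j(1-x_j)$ over the items occurring in it. Combining these solutions gives $Z_{IP}\le kZ_{CL}$. With Proposition 5, this proves the upper bound.

For the lower bound, let $N=\{0,\dots,K\}^k$. Let row $i$ be (4), with the blocks determined by the $i$th coordinate. Then $Z_{CL}\le|N|/D$. An integer solution must reject a whole block in each coordinate, so $Z_{IP}=|N|(1-(1-1/D)^k)$. The ratio is at least

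$$D(1-\exp(-k/D))\ge\tfrac12\min\{k,D\}.$$

The standard set cover example supplies the logarithm. Let $r=\lfloor\log_2k\rfloor+1$, and let the items be the nonzero vectors of $\mathbb F_2^r$. For each nonzero $v\in\mathbb F_2^r$, take the nominal row $\sum_{j:\,vj=1}x_j\le2^{r-1}-1$. Each item occurs in $2^{r-1}\le k$ rows. The point with all $x_j=1-2^{1-r}$ shows that $Z_{CL}<2$. The rejected items must span $\mathbb F_2^r$, so $Z_{IP}\ge r$. The larger of the two ratios has the required order. ■

To obtain a bound against all polynomial-time algorithms, we use a partial converse of Proposition 1.

**Lemma 2:** *Let $A\neq0$ be a nonnegative integer matrix with rows $A_1,\dots,A_K$, and let $r_1,\dots,r_K$ be positive integers. For $y\in B^n$, the condition that $A_ty\ge r_t$ for some $t$ is a robust covering row with $K$ side constraints. Only the items with a nonzero column of $A$ occur in it.*

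**Proof.** Let $h_j=1$ if column $j$ is nonzero and $h_j=0$ otherwise, and let $M$ be the largest entry of $A$. Put

$$U=\{u\mid0\le u\le h,\ \ A_t(\mathbf 1-u)\le r_t-1\ \ (t=1,\dots,K)\},$$

which contains $h$. Consider the row $uy\ge1/M$ for all $u\in U$. If $A_ty\le r_t-1$ for all $t$, the vector $u_j=h_j(1-y_j)$ lies in $U$ and gives $uy=0$. If $A_ty\ge r_t$ for some $t$, then every $u\in U$ satisfies

$$M\,uy\ge\sum_jA_{tj}u_jy_j\ge A_ty-A_t(\mathbf 1-u)\ge1. \qquad ■$$

A *projection game* consists of a bipartite multigraph, a probability distribution $\mu$ on its edges, and for each edge $f$ a map $\pi_f$ from the labels of its left end to the labels of its right end. Its *value* is the maximum, over all labelings, of the probability that $\pi_f$ sends the left label to the right label. Minzer and Zheng [15] proved the following: *for every $\varepsilon'>0$, every sufficiently large power of two $q$ and every $\delta>0$, it is NP-hard to distinguish projection games with at most $q$ labels per vertex and value at least $1-\delta$ from those with value at most $q^{\varepsilon'-1}$.*

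**Proposition 7:** *For every $\varepsilon\in(0,1)$ and every sufficiently large $K$, it is NP-hard to approximate (RIP) within $K^{1-\varepsilon}$, even with covering rows only and $k\le K^2$.*

**Proof.** Let $q$ be the largest power of two not exceeding $K$. Take a game as above with $\varepsilon'=\varepsilon/2$ and $\delta=1/(2q)$. For a vertex $v$, let $\mu(v)$ be the total probability of its edges, which we may assume positive.

First, we bound the right degrees by sampling, in the spirit of [16]. Replace each right vertex $v$ by all tuples of $q^2$ edges at $v$. Join each tuple to the left ends of its edges, keeping their maps. To draw a new edge, draw $v$ with probability $\mu(v)$, then $q^2$ independent edges from $\mu$ conditioned on $v$, and then one position in the tuple uniformly. The new game has polynomial size, since $q$ is constant, and its value is no smaller.

Fix a labeling of the left side and an old right vertex $v$. Let $P$ be the distribution of the label projected along a random edge at $v$, and let $\hat P$ be its empirical distribution in a random tuple. Then

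$$E\|\hat P\|_\infty\le\|P\|_\infty+\big(E\|\hat P-P\|_2^2\big)^{1/2}\le\|P\|_\infty+1/q.$$

So the value grows by at most $1/q$. We may thus assume that the right degrees are at most $q^2$, and that the value is at least $1-\delta$ or at most $2q^{\varepsilon'-1}$.

Now let $T=\lfloor q^{1-\varepsilon'}/65\rfloor$. Create an item $(v,\beta)$ of cost $\mu(v)$ for each right vertex $v$ and label $\beta$. Also create an item $a$ of cost $T\mu(a)$ for each left vertex $a$. For each $a$, require that

$$\frac{\mu(a)}2\,y_a+\sum_{f=(a,v)}\mu(f)\,y_{(v,\pi_f(\gamma))}\ \ge\ \frac{\mu(a)}2\qquad\text{for some label }\gamma\text{ of }a. \tag{16}$$

After clearing denominators, Lemma 2 makes this an instance of (RIP), with at most $q\le K$ side constraints per row and $k\le q^2$.

Suppose that a labeling has value at least $1-\delta$. Select the item corresponding to the label of each right vertex. Also select each $a$ at which more than half of the probability $\mu(a)$ is on unsatisfied edges. This satisfies (16) at a cost of at most $1+2\delta T\le2$.

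Conversely, suppose that a solution costs at most $T/2$. The selected left vertices have probability at most $\frac12$. Give every other left vertex a label $\gamma$ satisfying (16). Then edges of total probability at least $\frac14$ project to a selected item. The right vertices with more than $4T$ selected items have probability at most $\frac18$. Label each right vertex by one of its selected items, if any, chosen uniformly at random. The expected value is at least $1/(32T)>2q^{\varepsilon'-1}$.

Hence it is NP-hard to distinguish an optimum of at most 2 from an optimum above $T/2$. Finally, $T/4\ge K^{1-\varepsilon}$ for large $K$. ■

We finish with the network design problem of [9]. A multigraph $(V,E)$ has nonnegative edge costs and nested edge sets $E_1\subseteq\dots\subseteq E_K=E$, with positive integers $r_1,\dots,r_K$. A set of edges may fail if it has fewer than $r_t$ edges in $E_t$ for every $t$. We seek a cheapest $F\subseteq E$ such that $(V,F)$ stays connected after any failure.

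**Corollary 1:** *This problem has a randomized $O(K\log|V|)$-approximation algorithm whose running time is polynomial in $|V|^K$ and the input size.*

**Proof.** Say that $F$ *satisfies* a cut if, for some $t$, the cut contains at least $r_t$ edges of $F\cap E_t$. Then $F$ is feasible exactly when it satisfies all cuts. Give edge $f$ the capacity $\sum_{t:f\in E_t}1/r_t$. In $(V,F)$, a satisfied cut has capacity at least 1, and an unsatisfied cut has capacity less than $K$.

Finding a cheapest subgraph in which every cut has capacity at least 1 admits a randomized $O(\log|V|)$-approximation [3]. This problem is a relaxation of ours. Let $F_0$ be the resulting solution. Its unsatisfied cuts are within a factor $K$ of its minimum cut. There are $|V|^{O(K)}$ such cuts, and they can be listed within the stated time [17].

By Lemma 2 and Proposition 5 with $k\le|V|^{O(K)}$, we can satisfy the listed cuts with a set $F_1$ whose cost is $O(K\log|V|)$ times the optimum. The set $F_0\cup F_1$ is feasible. ■

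## 4. Concluding Remarks

We showed that single-row inequalities remain strong for monotone robust (0, 1) programs in minimum-cost form, and that enough of them can be separated without enumerating the disjunction.

The form of the objective matters. Maximizing $cx$ gives the same optimal solutions as (RIP), but the guarantee does not carry over. In the first example of Proposition 6 with $K=1$, the single-row bound on the profit is at least $2^{k-1}$ times the optimum.

Several questions remain. Proposition 2 has the exact factor $K+1$, whereas its polynomial-time version has $3K+5$. Proposition 7 leaves a factor $K^{\varepsilon}$ and does not treat very small $k$, in particular a single row. Finally, the inequalities (7) need not define facets. It would be useful to combine them with a lifting procedure such as that of [18] and to test them in branch-and-cut.
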